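# Buying Data of Unknown Quality Truthfully: Procurement Auctions with Calibrated Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a buyer who procures samples from sellers with private costs and private data quality, and who can check quality only by testing the delivered data. Hu, Wainwright and Bates showed that a second-score auction with such a test has near-truthful reports that are approximately optimal. We give a mechanism that needs no approximation. It places the efficient order, calibrates a pass/fail test to the buyer's marginal loss, and never charges a seller.

Suppose that types are bounded, samples are i.i.d., and quality is a smooth function of the mean of a bounded statistic, as it is for Gaussian or bounded data. Then reporting the true cost and quality is a dominant strategy. The buyer's expected loss equals that of the known-quality VCG auction with a fixed minimum order. This holds with matrix-valued information and several suppliers. For scalar quality, the concentration condition of the earlier work suffices for a near-truthful report that is exactly dominant.

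With sample sizes of order $N$, verification adds relative loss $O((N\log N)^{-1/2})$ on every realization in the first setting. In the second it adds $O(N^{-1/2})$ in expectation under sub-Gaussian tails. At the parametric error rate, both bounds are optimal among single-supplier mechanisms: the first for Gaussian data, and the second for a buyer who sees only the verification statistic.

## 1 Introduction

An organization that commissions measurements or labels must usually choose a supplier before it has seen the product. Suppliers know what their data cost and how noisy they are. The buyer learns about noise only after delivery, and only up to sampling error. Any test of a quality claim therefore rejects some honest sellers and accepts some exaggerations. This leads to the question we study: *can a noisy test make honest reporting exactly optimal, and what does the buyer pay for it?*

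Hu, Wainwright and Bates (2026), henceforth HWB, formulated this procurement problem. Their auction ranks sellers by price per unit of information and voids the contract if the delivered data fail a quality test. Their main theorem concerns a seller with cost $c$ and inverse quality $V$, away from the upper boundary of the type space. For a large sample size $N$, the report $(c/(1-\lambda),V+\tau)$ is individually rational and is within order $\epsilon N$ of the best report. With sub-Gaussian verification, $\tau$, $\lambda$ and $\epsilon$ are $O(\sqrt{\log N/N})$. In monetary terms, this bounds the gain from deviating by $O(\sqrt{N\log N})$, which grows with the contract.

### 1.1 Our contributions

First, we obtain $\tau=\lambda=\epsilon=0$, boundary types included, when quality is a smooth function of a bounded moment (Theorem 1). Both numerical examples of HWB satisfy this condition. Verification then costs the buyer nothing in expectation. The theorem covers vector parameters and several suppliers, which HWB leave open, as well as slower error rates, for which they conjecture an approximate guarantee.

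Second, we obtain exact dominance in the scalar model from the concentration condition of HWB. With i.i.d. samples, a sealed-bid mechanism has a dominant report with no price markup and a vanishing quality adjustment (Theorem 2). Without independence, a two-stage auction has exactly dominant strategies and keeps the loss bound of HWB (Proposition 2).

Third, we prove matching lower bounds for single-supplier mechanisms, including those that are only approximately truthful (Theorem 3).

The table compares the guarantees in the scalar model, at the parametric rate and with sub-Gaussian verification. Entries are upper bounds on the order, after division by $N$. Excess loss is measured against the known-quality second-score auction.

| Result | Condition | Gain from deviating | Expected excess loss | Worst realized excess loss |
|---|---|---|---|---|
| HWB | concentration | $\sqrt{\log N/N}$ | $\sqrt{\log N/N}$ | $\sqrt{\log N/N}$ |
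| Proposition 2 | concentration | $0$ | $\sqrt{\log N/N}$ | $\sqrt{\log N/N}$ |
| Theorem 2 | concentration, i.i.d. | $0$ | $1/\sqrt N$ | no vanishing bound |
| Theorem 1 | smooth moment, i.i.d. | $0$ | $0$ | $1/\sqrt{N\log N}$ |

These results change the mechanism of HWB. Remark 1 shows that exact truthfulness requires a change.

### 1.2 Related work

Our benchmark is the VCG mechanism (Vickrey, 1961; Clarke, 1971; Groves, 1973). In the scalar model it is a second-score auction in the sense of Che (1993), whose format we also use in Proposition 2. From HWB we take the model, the voided contract, and the idea of compensating a seller for the risk of failing a test.

Payments contingent on later observations appear in Hansen (1985) and Mezzetti (2004). Papakonstantinou and Bogetoft (2017) combine a second-score auction with scoring rules. Apart from HWB, the closest result is the data-driven VCG mechanism of Bergemann et al. (2024). It is exact when the state is revealed or utilities are linear in an unbiased estimator, and approximate for a consistent estimator. That idea already gives exact truthfulness in our scalar parametric model if $V$ has an unbiased estimator and sellers can be fined. Here the loss may be nonlinear in the estimable moments, and payments must be nonnegative.

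Probabilistic verification is studied by Caragiannis et al. (2012), Ball and Kattwinkel (2019), and Meir et al. (2026). In data markets, Cai et al. (2015) induce effort from sources with known accuracy curves. Ananthakrishnan et al. (2026) let sellers signal one of two variances through free samples.

Our test uses several existing ideas. Turning samples into coins with exactly controlled probabilities comes from Bernoulli factories (Keane and O'Brien, 1994), which Dughmi et al. (2017) use to obtain exact incentive compatibility. Payments that are nonlinear in a mean can be built from repeated observations (Casalaina-Martin et al., 2017; Ramdas, 2026). We deter large lies by keeping the expected payment below cost, as in statistical contract theory (Bates et al., 2022; Chugg et al., 2026).

Lenient thresholds are also known to be effective under moral hazard (Frick et al., 2023). In that setting Liu et al. (2025) find the rate $1/\sqrt{n\log n}$ for binary contracts, for the same Gaussian-tail reason as here. Our new ingredient is a test whose log pass probability has a prescribed gradient and lies globally below a concave quadratic. This controls all joint misreports of cost and quality.

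## 2 Problem set-up

### 2.1 Statistical Goal

A buyer estimates a parameter $\theta$ using data from sellers $i\in[M]$. A sample from seller $i$ carries a positive semidefinite information matrix $I_i$. An outside source, indexed by $0$, has known unit cost $c_0>0$ and known information $I_0\succ0$. If the buyer orders $n_j$ samples from each source $j$, the loss is

$$
\mathcal L=\beta\,\Phi\Big(\sum_j n_jI_j\Big)+\text{total payments},\qquad \Phi(J)=(\operatorname{tr}J^{-1})^{\rho}.
$$

Here $\beta>0$ and $\rho\in(0,1]$ are known, and $\Phi(J)=\infty$ for singular $J$. Orders and losses have scale $N:=\beta^{1/(1+\rho)}$. Following HWB, orders are real numbers, and a test of an order $n$ can use $\lfloor n\rfloor$ samples. The buyer keeps the data when a contract is voided.

The *scalar model* is that of HWB. It has $I_i=1/V_i$ with $V_i\in[\underline V,\overline V]$ and $0<\underline V<\overline V$. Its outside source has the worst possible cost and quality, and acts as a reserve price.

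### 2.2 Buyer-Seller Interaction

Seller $i$ privately knows its quality and its unit cost $c_i\in[\underline c,\overline c]$, where $0<\underline c<\overline c$. Its utility is its payment minus $c_in_i$, and it is risk neutral. It may opt out, but it cannot alter its data. Except in Appendix A, each seller's samples are i.i.d.

A report is *dominant* if it maximizes expected utility against every choice of reports and entry decisions by the other sellers. It is *individually rational* if this expected utility is always nonnegative.

We use two alternative conditions on verification. The first is that of HWB.

**Assumption 1 (concentration).** In the scalar model, a statistic $\widehat V_n$ of $n$ samples satisfies $\mathbb P(|\widehat V_n-V|\ge\delta)\le\zeta_n(\delta)$ for every seller and all $\delta>0$. The envelope $\zeta_n(\delta)$ is nonincreasing in both arguments and tends to zero as $n\to\infty$ for each $\delta$.

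**Assumption 2 (smooth moment).** For each seller $i$, the buyer knows a statistic $Z_i\in[0,1]^d$ of $k$ samples, a compact set $\mathcal Q_i\subset[0,1]^d$, and a symmetric-matrix-valued map $I_i(\cdot)$. This map is $C^2$ near $\mathcal Q_i$ and positive semidefinite on $\mathcal Q_i$. The private mean $q_i=\mathbb EZ_i$ lies in $\mathcal Q_i$, and the seller's information is $I_i(q_i)$.

Assumption 2 holds in the following cases. In each, reporting $q_i$ is the same as reporting quality.

- *Bounded data.* Let $X\in[0,1]$ have an arbitrary law with variance $V\in[\underline V,\overline V]$, as in the classifier-evaluation example of HWB. Take $Z=(X_1-X_2)^2/2$ and $I(q)=1/q$.
- *Gaussian data.* Let $X\sim\mathcal N(A_i\theta,\Sigma_i)$, with $A_i$ known and $\Sigma_i$ in a compact set of positive definite matrices. The statistic $\{1+\cos(u^\top(X_1-X_2))\}/2$ has mean $(1+e^{-u^\top\Sigma_iu})/2$. Let $u$ range over the coordinate vectors and their pairwise sums. These means determine $\Sigma_i$, and hence $A_i^\top\Sigma_i^{-1}A_i$, smoothly.
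- *Linear regression.* Let the noise be Gaussian with known variance, and let the covariates $X$ be bounded with a private law. Take the rescaled entries of $XX^\top$.

Constants such as $C$ may depend on $M$, $\rho$, $d$, the type bounds, the outside source, and the maps $I_i(\cdot)$ with their domains. They do not depend on $\beta$, $k$, or the realized types and reports.

## 3 Main Results

Section 3.1 describes the known-quality benchmark, and Section 3.2 adds a calibrated test to it. Section 3.3 gives the incentive and loss guarantees, and Section 3.4 gives the lower bounds. We use the notation of Assumption 2 until Section 3.3.2.

### 3.1 Benchmark with Known Quality

Let $a$ be a profile of reports $(p_i,v_i)\in[\underline c,\overline c]\times\mathcal Q_i$. Define the reported social cost

$$
S(n;a)=\beta\,\Phi\Big(n_0I_0+\sum_i n_iI_i(v_i)\Big)+c_0n_0+\sum_i p_in_i .
$$

We minimize it over $n_0\ge0$ and $n_i\in\{0\}\cup[km_0,\infty)$, with $n_i=0$ for sellers who opt out. The constant $m_0$ is chosen below. A minimizer exists because the feasible set is closed and $S$ is lower semicontinuous and coercive.

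The minimum order $km_0$ ensures that there are enough data to test. Rounding up small orders shows that it raises the optimal social cost by at most $M\overline c\,km_0$, whatever the value of $\beta$.

Let $S^*(a)$ be the minimum, and let $S^*_{-i}$ be the minimum without seller $i$. The VCG payment is

$$
T_i=S^*_{-i}-S^*(a)+p_in_i. \tag{1}
$$

We write $L^\circ$ for the buyer's loss under these orders and payments when reports are truthful. It is of order $N$.

In the scalar model, seller $i$ has score $s_i=c_iV_i$. Put

$$
L(s)=\min_{J>0}\{\beta J^{-\rho}+sJ\},\qquad \underline x=\underline V\,\big(\rho/(\overline c\,\overline V)\big)^{1/(1+\rho)}.
$$

The seller with the lowest score supplies $NV_i(\rho/s_i)^{1/(1+\rho)}\ge\underline xN$ samples, provided that $km_0\le\underline xN$. The minimum order is then slack, and we break ties in favor of a single seller. We have $L^\circ=L(s_{(2)})$, where $s_{(2)}$ is the second-lowest score, counting the reserve.

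For $\rho=1$ this gives $L^\circ=2\sqrt{\beta s_{(2)}}$, which is the known-quality loss of HWB. The orders differ, however. Ours is the efficient quantity $\sqrt{\beta V_i/c_i}$, while theirs is $\sqrt\beta\,V_i/\sqrt{s_{(2)}}$.

**Remark 1 (why the order must change).** Consider Gaussian data and any bounded payment rule that reproduces, under truthful reports, the orders and expected payments of the known-quality auction of HWB. Fix the best competing score $s$ and an interior report $(p,\widetilde V)$ with $p\widetilde V<s$. Let $\mu(V)$ be the expected payment for this report when the true variance is $V$. This function is differentiable. Truthfulness requires, for every type with $cV<s$,

$$
\mu(V)-cN\widetilde V/\sqrt s\le N\sqrt s-cNV/\sqrt s ,
$$

and equality holds at $V=\widetilde V$. Hence $\mu'(\widetilde V)=-cN/\sqrt s$ for a whole interval of costs $c$, which is impossible.

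### 3.2 Mechanism with Calibrated Verification

Fix a report profile and a seller with $n_i>0$. Let $J$ be the total reported information. Define

$$
R_i(q)=\beta\,\Phi\big(J+n_i\{I_i(q)-I_i(v_i)\}\big),\qquad g_i=-\nabla R_i(v_i)/T_i .
$$

Thus $R_i(q)$ is the estimation loss if the seller's moment is actually $q$. The vector $g_i$ is the buyer's marginal benefit from quality, as a fraction of the payment.

**Lemma 1.** There are constants $G\ge1$, $\overline p\ge\underline c$, $r\in(0,1/(4G)]$ and $C$, independent of the minimum order, with the following property. For every report profile, $\sum_jn_j\le CN$. For every seller with $n_i>0$, we have $\underline c\,n_i\le T_i\le\overline p\,n_i$ and $\|g_i\|\le G$. For every $q\in\mathcal Q_i$ with $\|q-v_i\|\le r$, such a seller also satisfies

$$
\frac{R_i(q)-R_i(v_i)}{T_i}\le-\langle g_i,q-v_i\rangle+G\|q-v_i\|^2. \tag{2}
$$

See Section C.1 for the proof.

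We want a test whose pass probability falls at least as fast as the value of the data. It should also rarely reject a true claim. The next lemma achieves both.

**Lemma 2 (calibrated test).** Given $d$ and $G,K\ge1$, there are $m_0\ge3$ and $C$ such that the following holds for all $m\ge m_0$, $v\in[0,1]^d$ and $\|g\|\le G$. There is a randomized test of $m$ i.i.d. vectors in $[0,1]^d$ whose pass probability $\pi(q)$ depends only on their mean $q$, and which satisfies

$$
\pi(q)\le\pi(v)\exp\big(\langle g,q-v\rangle-K\|q-v\|^2\big)\quad\text{for all }q\in[0,1]^d, \tag{3}
$$

$$
1-\pi(v)\le C/\sqrt{m\log m}\le 1/2. \tag{4}
$$

See Section C.2 for the proof. The test consists of $2d$ majority votes of biased coins.

Take $G,r,\overline p$ from Lemma 1, and set

$$
K=1+\max\Big\{G+4G^2,\ r^{-2}\big(G\sqrt d+\log(\overline p/\underline c)\big)\Big\}. \tag{5}
$$

Let $m_0$ be the corresponding constant from Lemma 2.

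> **Mechanism 1. Efficient Procurement with Calibrated Verification.**
>
> 1. **Bidding:** Each entering seller reports $(p_i,v_i)$.
> 2. **Quantity:** The buyer orders a minimizer $n$ of $S(\cdot\,;a)$ and computes $T_i$ from (1).
> 3. **Calibration:** For each seller with $n_i>0$, the buyer takes the test of Lemma 2 with $m_i=\lfloor n_i/k\rfloor$, $v=v_i$ and $g=g_i$. Its pass probability is denoted by $\pi_i(\cdot)$.
> 4. **Verification:** The buyer evaluates $Z_i$ on $m_i$ disjoint blocks of the delivered samples and applies the test.
> 5. **Payment:** A seller who passes receives $T_i/\pi_i(v_i)$. All other sellers receive nothing.

### 3.3 Exact Incentives under Noisy Verification

#### 3.3.1 Truthful Reporting

**Theorem 1.** Under Assumption 2, Mechanism 1 has the following properties for every $\beta>0$.

(a) For every seller and every type, the report $(c_i,q_i)$ is dominant and individually rational. A false quality report that attracts an order is strictly worse than the truth.

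(b) Under truthful reports, the orders and expected payments are those of the known-quality benchmark. In particular, $\mathbb E\mathcal L=L^\circ$.

(c) A truthful supplier fails verification with probability at most $C/\sqrt{m_i\log m_i}$. If all reports are truthful and $N\ge3$, then on every realization

$$
\mathcal L\le L^\circ+Ck\sqrt{N/\log N}.
$$

See Section B.1 for the proof.

The argument treats small and large lies separately. After a small lie, the expected payment drops by at least the harm done to the buyer, so the usual VCG comparison applies. After a large lie, the expected payment does not cover the cost of the data. The quadratic term in (3) handles both cases with one test.

Since truthful reporting is dominant, it is an exact Bayesian Nash equilibrium for every prior. In the scalar model with $\rho=1$ and $km_0\le\underline xN$, the expected relative regret against the first best is exactly $\sqrt{s_{(2)}/s_{(1)}}-1$. This is the competition gap in the regret bound of HWB, without their additional verification term.

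#### 3.3.2 General Verification Statistics

Assumption 1 allows a biased statistic whose law is unknown to the buyer. We handle it by asking sellers to report the mean of that statistic.

Let $D=\overline V-\underline V$, and let $\widehat V^{\rm c}_k$ be the projection of $\widehat V_k$ onto $[\underline V,\overline V]$. Run Mechanism 1 with

$$
Z=(\widehat V^{\rm c}_k-\underline V)/D,\qquad \mathcal Q=[0,1],\qquad I(q)=1/(\underline V+Dq),\qquad k=\lfloor\underline xN/m_0\rfloor .
$$

This choice of $k$ is not circular, because $m_0$ does not depend on $k$. We express a report $v$ as the inverse quality $\underline V+Dv$. Define

$$
V_i^\circ=\mathbb E_i\widehat V^{\rm c}_k,\qquad b_N=\int_0^D\min\{1,\zeta_k(\delta)\}\,d\delta .
$$

**Theorem 2.** Consider the scalar model with i.i.d. samples. Suppose that Assumption 1 holds and $N\ge m_0/\underline x$.

(a) For every seller and every type, the report $(c_i,V_i^\circ)$ is dominant and individually rational. Moreover, $|V_i^\circ-V_i|\le b_N$, and $b_N\to0$ as $N\to\infty$.

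(b) Under these reports, $|\mathbb E\mathcal L-L(s_{(2)})|\le CNb_N$.

(c) Suppose that the buyer instead pays the conditional expectation of the payment given the data. Then (a) and (b) still hold, and $\mathbb E|\mathcal L-L(s_{(2)})|\le CNb_N$.

See Section B.2 for the proof.

A sub-Gaussian envelope gives $b_N=O(N^{-1/2})$. The buyer needs to know neither the envelope nor the law of the statistic, but each seller must know its own $V_i^\circ$. If that law is a known function of $V_i$, the buyer can compute $V_i^\circ$ from a report of $V_i$. The true report $(c_i,V_i)$ is then dominant.

This version uses a bounded number of blocks, so its probability of voiding a contract need not vanish. Part (c) removes the resulting payment risk asymptotically.

### 3.4 Lower Bounds on the Cost of Verification

Consider the scalar model with $\rho=1$ and $M\ge2$. Fix $C_0\ge1$ and a nonempty open set $\mathcal O$ of interior types.

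A *single-supplier mechanism* has arbitrary message spaces. Before seeing data, it chooses a winner and an order in $[N/C_0,C_0N]$, possibly at random. After seeing the winner's data, it makes a nonnegative payment to the winner alone.

Call a strategy profile *$\epsilon$-stable* if two conditions hold at every type profile in $\mathcal O^M$. Each seller has nonnegative expected utility, and no seller can gain more than $\epsilon N$ by changing its message. For suitable $C_0$ and large $N$, this framework includes the auction of HWB and the scalar versions of Mechanism 1.

**Theorem 3.** In each case below, there is a constant $c_*>0$ such that, for all sufficiently large $N$, the stated bound holds for every single-supplier mechanism and every $\epsilon$-stable strategy profile.

(a) Suppose that the data are $\mathcal N(\theta,V_i)$. If $\mathcal L\le L(s_{(2)})+\epsilon N$ almost surely at every profile in $\mathcal O^M$, then $\epsilon\ge c_*/\sqrt{N\log N}$.

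(b) For each $\kappa>0$, there is a statistic satisfying Assumption 1 with $\zeta_n(\delta)=2e^{-\kappa n\delta^2}$ that has the following property. Suppose that the mechanism sees the data only through values of this statistic on subsamples. If $\mathbb E\mathcal L\le L(s_{(2)})+\epsilon N$ at every profile in $\mathcal O^M$, then $\epsilon\ge c_*/\sqrt N$.

See Section B.3 for the proof. The constant $c_*$ may also depend on $C_0$, $\mathcal O$ and $\kappa$.

Part (a) matches Theorem 1(c), and part (b) matches Theorem 2(b). Allowing an incentive error as large as the excess loss therefore does not improve either rate.

## 4 An explicit test for Gaussian data

The constants in Lemma 2 are large. In the scalar Gaussian model with $\rho=1$, a deterministic chi-square test works with as few as eleven samples.

Sellers report $(p,\widetilde V)$, and the lowest score $p\widetilde V$ wins. Let $s$ be the best competing score, counting the reserve. For the winner, set

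$$
n=\sqrt{\beta\widetilde V/p},\qquad y_0=\sqrt{p\widetilde V/s},\qquad \alpha=(\lfloor n\rfloor-1)/2 .
$$

Let $F_\alpha$ and $f_\alpha$ be the distribution function and density of the Gamma$(\alpha,1)$ law. Let $z$ solve

$$
\frac{zf_\alpha(z)}{F_\alpha(z)}=\frac{y_0}{2-y_0}. \tag{6}
$$

The buyer orders $n$ samples. If $\sum_{t\le\lfloor n\rfloor}(X_t-\bar X)^2\le2z\widetilde V$, the buyer pays $\sqrt{\beta s}\,(2-y_0)/F_\alpha(z)$. Otherwise the contract is void.

**Proposition 1.** Suppose that $\underline xN\ge11$. Then (6) has a unique solution, and truthful reporting is dominant and individually rational. Under truthful reports, $\mathbb E\mathcal L=2\sqrt{\beta s_{(2)}}$. If $\alpha>7$, a truthful winner fails with probability at most $\{\alpha\log(\alpha/7)\}^{-1/2}$.

See Section B.4 for the proof.

## 5 Discussion

Sampling error in verification is compatible with exact truthfulness. The test must respond to quality at the rate at which the buyer values it, and the price must offset the known probability of a false rejection. With many samples, the required response is available far in the tail of the test, where false rejections are rare.

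Several limitations remain. Sellers are risk neutral and cannot fabricate data. Our benchmark is the known-quality VCG auction, rather than the auction that is optimal for a given prior. The lower bounds do not cover sequential sampling or splitting an order, and Theorem 3(b) does not cover a buyer who extracts more from the data than the given statistic. Whether these options improve the rates is open.

## A Extension to Dependent Samples

Here we use only Assumption 1, in the scalar model with $\rho=1$. Choose $\tau\ge1/(\underline xN)$ such that $\zeta_n(\tau)\le\tau$ for all $n\ge\underline xN$. The vanishing quality buffer of HWB is one such choice.

Each seller bids a loss level in $[0,\overline\ell]$, where $\overline\ell=L(\overline c\,\overline V)+C_1N\tau$ and $C_1$ is a sufficiently large constant. The lowest bidder wins and is told the second-lowest bid $\ell$, with $\ell=\overline\ell$ if it is alone. It then chooses a contract $(n,\widetilde V)$. Here $n$ is an integer in $[\underline xN,\,N(\overline V/\underline c)^{1/2}+1]$, and $\widetilde V$ is a multiple of $\tau$ in $(0,\overline V+2\tau]$. It is paid $(\ell-\beta\widetilde V/n)_+$ if $\widehat V_n\le\widetilde V$, and nothing otherwise.

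**Proposition 2.** If $\tau$ is below a positive constant, every type has a dominant, individually rational strategy. Its bid $\ell_i^*$ satisfies $|\ell_i^*-L(c_iV_i)|\le CN\tau$. Under these strategies, $\mathcal L\le L(s_{(2)})+CN\tau$ on every realization.

*Proof.* Fix a type $(c,V)$. Let $W(\ell)$ be its best expected utility as a winner facing $\ell$. This is a maximum of finitely many convex nondecreasing functions, and $W(0)<0$.

The contract with $n=\lceil N\sqrt{V/c}\,\rceil$ and $\widetilde V\in[V+\tau,V+2\tau]$ passes with probability at least $1-\tau$. Hence $W$ has a zero $\ell^*$ satisfying

$$
\ell^*\le\beta\widetilde V/n+cn/(1-\tau)\le L(cV)+C_1N\tau .
$$

By convexity, $W$ is negative below $\ell^*$ and positive above it. The bid $\ell^*$, followed by an optimal contract, therefore earns $W(\ell)_+$ for every $\ell$. No strategy earns more.

If $\widetilde V\le V-\tau$, expected utility is at most $\tau\overline\ell-\underline c\,\underline xN$, which is negative for small $\tau$. Thus every contract with nonnegative expected utility has $\widetilde V>V-\tau$ and $\ell\ge\beta\widetilde V/n+cn$. Applying this at $\ell^*$ gives $\ell^*\ge L(cV)-CN\tau$. Applying it to the winner gives

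$$
\mathcal L\le\ell+\beta(V-\widetilde V)/n\le\ell+N\tau/\underline x .
$$

Finally, the upper bound on the bids gives $\ell\le L(s_{(2)})+C_1N\tau$. ∎

## B Proof of Theorems and Propositions

### B.1 Proof of Theorem 1

Fix seller $i$ with type $(c,q)$, and fix the actions of the others. Let $a^*$ be the profile in which $i$ is truthful. Its expected payment is then $T_i(a^*)$, so its expected utility is

$$
u^*=S^*_{-i}-S^*(a^*)\ge0 .
$$

This proves individual rationality and part (b). It also shows that opting out, or making a report that receives no order, is no better than the truth.

Now consider a report $(p,v)$ with $n_i>0$. Let $a$ be the resulting profile, and let $n,T_i,R_i,g_i,\pi_i$ refer to it. The expected utility is

$$
u=T_i\,\pi_i(q)/\pi_i(v)-cn_i .
$$

The order vector $n$ is also feasible under $a^*$. Therefore

$$
S^*(a^*)\le S(n;a^*)=S^*(a)+(c-p)n_i+R_i(q)-R_i(v).
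$$

Together with (1), this gives

$$
u^*\ge T_i-cn_i-\{R_i(q)-R_i(v)\}. \tag{7}
$$

Write $\Delta=q-v$. If $\Delta=0$, then (7) says that $u\le u^*$. Two cases remain.

*Case $0<\|\Delta\|\le r$.* Put $\xi=\langle g_i,\Delta\rangle-G\|\Delta\|^2$. Then $|\xi|\le2G\|\Delta\|\le1/2$, so $\log(1+\xi)\ge\xi-\xi^2$. By (3), (5) and (2),

$$
\frac{\pi_i(q)}{\pi_i(v)}<e^{\xi-4G^2\|\Delta\|^2}\le e^{\xi-\xi^2}\le1+\xi\le1-\frac{R_i(q)-R_i(v)}{T_i}.
$$

Comparison with (7) yields $u<u^*$.

*Case $\|\Delta\|>r$.* Since $\|\Delta\|\le\sqrt d$, (3) and (5) give

$$
\frac{\pi_i(q)}{\pi_i(v)}\le e^{G\sqrt d-Kr^2}<\underline c/\overline p .
$$

Since $T_i\le\overline p\,n_i$, we obtain $u<(\underline c-c)n_i\le0\le u^*$. This completes part (a).

The failure bound in part (c) is (4). Under truthful reports, (4) and $n_i\le2km_i$ show that the payment to supplier $i$ exceeds $T_i$ by at most

$$
T_i\Big(\frac1{\pi_i(q_i)}-1\Big)\le\frac{Cn_i}{\sqrt{m_i\log m_i}}\le C'k\sqrt{\frac{m_i}{\log m_i}} .
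$$

The function $m/\log m$ increases for $m\ge3$, and $m_i\le CN$. Summing over the suppliers proves part (c). ∎

### B.2 Proof of Theorem 2

The proof of Theorem 1(a) uses that $q_i=\mathbb EZ_i$. It never uses that $I_i(q_i)$ is the true information. It therefore shows that $(c_i,V_i^\circ)$ is dominant and individually rational.

Projection cannot increase the estimation error, and the projected error is at most $D$. Integrating the tail bound gives

$$
|V_i^\circ-V_i|\le\mathbb E|\widehat V^{\rm c}_k-V_i|\le b_N. \tag{8}
$$

Since $k\to\infty$, dominated convergence gives $b_N\to0$. This proves part (a).

Because $km_0\le\underline xN$, the minimum order is slack. Let $j$ be the winner, $P$ its payment, and $s^\circ_{(2)}$ the second-lowest reported score. Then $T_j=L(s^\circ_{(2)})-\beta(V_j^\circ/n_j)^\rho$, and so

$$
\mathcal L=L(s^\circ_{(2)})+\beta n_j^{-\rho}\{V_j^\rho-(V_j^\circ)^\rho\}+(P-T_j). \tag{9}
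$$

By (8), $|s^\circ_{(2)}-s_{(2)}|\le\overline c\,b_N$. The function $L$ is $CN$-Lipschitz on the range of scores, and $\beta n_j^{-\rho}\le N\underline x^{-\rho}$. The first two terms in (9) therefore sum to within $CNb_N$ of $L(s_{(2)})$. Since $\mathbb EP=T_j$, part (b) follows.

Averaging the payment leaves all expected utilities and losses unchanged. Let $Z_1,\dots,Z_{m_j}$ be the winner's block statistics, and let $\Pi$ be the conditional pass probability given them. The last paragraph of Section C.2 shows that

$$
|\Pi-\pi_j(q_j)|\le\tfrac14\sum_{t\le m_j}|Z_t-q_j| .
$$

By (8), each summand has mean at most $2b_N/D$. Also $m_j\le C$, because $n_j\le CN$ and $k\ge\underline xN/(2m_0)$. The averaged payment is $P=T_j\Pi/\pi_j(q_j)$, with $T_j\le CN$ and $\pi_j(q_j)\ge1/2$. Hence $\mathbb E|P-T_j|\le CNb_N$, and (9) gives part (c). ∎

### B.3 Proof of Theorem 3

We may assume that $\epsilon\le1$. Fix $(c,V)\in\mathcal O$. For small $\delta\in(0,1]$, the type

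$$
(c',V')=\big(c/(1+\delta),\,V(1+\delta)\big)
$$

also lies in $\mathcal O$, and it has the same score $s=cV$.

When all sellers have type $(c,V)$, some seller $i$ wins with probability at least $1/M$. Under the messages sent at this profile, let $Nx$ be its order and $N\phi$ its payment. Both are zero when it loses. Then $\mathbb Ex\ge1/(MC_0)$, and individual rationality gives $\mathbb E_V\phi\ge c\,\mathbb Ex$. The subscript denotes the true quality of seller $i$, which does not affect the law of $x$.

Change only the type of $i$ to $(c',V')$. All scores still equal $s$, so every order has estimation loss plus production cost at least $L(s)$. The loss guarantee then bounds the sum of expected utilities by $\epsilon N$. These utilities are nonnegative, so that of seller $i$ is at most $\epsilon N$.

Seller $i$ could send the message of type $(c,V)$ instead. Stability therefore gives $\mathbb E_{V'}\phi-c'\,\mathbb Ex\le2\epsilon$. Combining these inequalities, we obtain

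$$
\frac{c\,\delta}{2MC_0}\le(c-c')\,\mathbb Ex\le2\epsilon+\mathbb E_V\phi-\mathbb E_{V'}\phi. \tag{10}
$$

*Part (a).* When all types are $(c,V)$ and $i$ wins, the loss guarantee implies, almost surely,

$$
\phi\le2\sqrt{cV}+\epsilon-V/x\le cx+\epsilon .
$$

Define $Y=(cx+\epsilon-\phi)\mathbf 1\{i\text{ wins}\}$. Then $0\le Y\le cC_0+1$ almost surely under quality $V$. The same holds under $V'$, since the two Gaussian laws are equivalent. Individual rationality gives $\mathbb E_VY\le\epsilon$. Moreover,

$$
\mathbb E_V\phi-\mathbb E_{V'}\phi=\mathbb E_{V'}Y-\mathbb E_VY\le\mathbb E_{V'}Y. \tag{11}
$$

Take $\delta=(N\log N)^{-1/2}$ and $\nu=\lfloor C_0N\rfloor$. The variable $Y$ is a function of $\nu$ samples of seller $i$ and independent randomness. Under $V'$, the log likelihood ratio of $V'$ to $V$ for these samples is

$$
\Lambda=\frac\delta2\chi^2_\nu-\frac\nu2\log(1+\delta)\le\frac\delta2(\chi^2_\nu-\nu)+\frac{\nu\delta^2}{4}.
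$$

Laurent and Massart (2000, Lemma 1) show that $\mathbb P(\chi^2_\nu-\nu\ge2\sqrt{\nu t}+2t)\le e^{-t}$ for all $t>0$. Take $t=\log N$. For large $N$, it follows that $\Lambda\le\sqrt{C_0}+1$ with probability at least $1-1/N$ under $V'$. Changing measure on this event gives

$$
\mathbb E_{V'}Y\le e^{\sqrt{C_0}+1}\epsilon+(cC_0+1)/N .
$$

Substitute this into (11) and (10). Since $1/N=o(\delta)$, we obtain $\epsilon\ge c_*\delta$.

*Part (b).* Put $\delta_n=\sqrt{\log2/(\kappa n)}$. Let the statistic equal $V$ when the true inverse quality is within $\delta_n$ of $V$, and let it equal the true inverse quality otherwise. It can be realized by letting each sample carry a record of its quality, which the mechanism sees only through the statistic.

The error is at most $\delta_n$, and $2e^{-\kappa nt^2}\ge1$ for $t\le\delta_n$. Hence Assumption 1 holds. Take $\delta=\delta_{\lceil C_0N\rceil}/V$. Qualities $V$ and $V'$ then produce the same value on every available subsample. The two expectations in (10) cancel, and $\epsilon\ge c_*/\sqrt N$. ∎

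### B.4 Proof of Proposition 1

Write $F=F_\alpha$, $f=f_\alpha$ and $\eta(t)=tf(t)/F(t)$. A change of variables gives

$$
\frac1{\eta(t)}=\int_0^1u^{\alpha-1}e^{t(1-u)}\,du .
$$

Thus $\eta$ decreases strictly from $\alpha$ to $0$. Since $n\ge11$, we have $\alpha\ge5$. Since $y_0\in(0,1]$, equation (6) has a unique solution.

At $t=\alpha+1$, the integral is nonincreasing in $\alpha$, because $ue^{1-u}\le1$. At $\alpha=5$ it equals $(e^6-115)/324<1$. The solution $z_1$ of $\eta(z_1)=1$ therefore satisfies $\alpha+1<z_1\le z$.

A winner with true variance $V$ passes with probability $\pi(V)=F(t)$, where $t=z\widetilde V/V$. Differentiation gives

$$
\pi'(V)=-\frac{t^2f(t)}{z\widetilde V},\qquad \frac{V\pi'(V)}{\pi(V)}=-\eta(t).
$$

Put $V_1=z\widetilde V/z_1\ge\widetilde V$. Since $t^2f(t)$ decreases for $t\ge\alpha+1$, the function $\pi$ is concave on $(0,V_1]$. For $V\ge V_1$ we have $\eta(t)\ge1$, so $V\pi(V)$ is nonincreasing there.

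Set $y=y_0V/\widetilde V$ and $y_1=y_0V_1/\widetilde V$. Write the expected payment as $\sqrt{\beta s}\,\mu(y)$. By (6), the tangent to $\mu$ at $y_0$ is $2-y$. Consequently $y\mu(y)\le y(2-y)$ for $y\le y_1$, and $y\mu(y)\le y_1(2-y_1)$ for $y\ge y_1$. The nondecreasing function $1-(1-y)_+^2$ dominates $y(2-y)$, so

$$
y\mu(y)\le1-(1-y)_+^2\qquad\text{for all }y>0 .
$$

Let $\omega=\sqrt{cV/s}$. The production cost is $cn=\sqrt{\beta s}\,\omega^2/y$. Expected utility divided by $\sqrt{\beta s}$ is therefore at most

$$
\begin{cases}2-y-\omega^2/y\le2(1-\omega),&y\le1,\\ (1-\omega^2)/y\le2(1-\omega)_+,&y\ge1.\end{cases}
$$

The truthful report attains $2(1-\omega)_+$, since a truthful winner has $y=y_0=\omega$. This proves dominance and individual rationality. The buyer's expected loss is $\sqrt{\beta s}\,y_0+\sqrt{\beta s}\,(2-y_0)=2\sqrt{\beta s}$.

It remains to bound $1-F(z)$. By (6), $zf(z)\le1$. Stirling's inequality gives $\alpha^\alpha e^{-\alpha}/\Gamma(\alpha)\ge\sqrt{\alpha/7}$ for $\alpha\ge5$. Using $\log(1+x)\ge x-x^2/2$ for $x\ge0$, we get

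$$
1\ge zf(z)\ge\sqrt{\alpha/7}\;e^{-(z-\alpha)^2/(2\alpha)} .
$$

Hence $(z-\alpha)^2\ge\alpha\log(\alpha/7)$. Finally,

$$
(z-\alpha)\{1-F(z)\}\le\int_z^\infty(t-\alpha)f(t)\,dt=zf(z)\le1,
$$

which gives the claimed bound. ∎

## C Technical Details

### C.1 Proof of Lemma 1

Ordering $N$ samples from the outside source is always feasible. Thus $S^*(a)\le N\overline S$, where $\overline S=\Phi(I_0)+c_0$. This gives $\sum_jn_j\le N\overline S/\min\{\underline c,c_0\}$.

Since $\beta\Phi(J)=N\Phi(J/N)\le N\overline S$, the smallest eigenvalue of $J/N$ is at least $\overline S^{-1/\rho}$. Hence $J/N$ lies in a fixed compact set of positive definite matrices.

The inequality $S^*_{-i}\ge S^*(a)$ gives $T_i\ge\underline c\,n_i$. Choose $\gamma$ such that $I_i(v)\preceq\gamma I_0$ for all $i$ and all $v\in\mathcal Q_i$. Replacing the order from $i$ by $\gamma n_i$ additional outside samples does not increase $\Phi$. Therefore $S^*_{-i}\le S^*(a)-p_in_i+\gamma c_0n_i$, and we may take $\overline p=\max\{\gamma c_0,\underline c\}$.

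With $x_i=n_i/N\le C$, we have

$$
R_i(q)=N\Phi\big(J/N+x_i\{I_i(q)-I_i(v_i)\}\big).
$$

Choose a constant $r>0$ so that each $I_i(\cdot)$ is $C^2$ around the closed $r$-neighborhood of $\mathcal Q_i$. Take it small enough that the perturbation above has operator norm at most $\overline S^{-1/\rho}/2$ whenever $\|q-v_i\|\le r$.

On this ball, the first two derivatives of $\Phi$ and of $I_i(\cdot)$ are uniformly bounded. The chain rule gives

$$
\|\nabla R_i\|\le CNx_i=Cn_i,\qquad \|\nabla^2R_i\|\le CN(x_i+x_i^2)\le C'n_i .
$$

Dividing by $T_i\ge\underline c\,n_i$ and applying Taylor's theorem gives a constant $G\ge1$ with $\|g_i\|\le G$ and (2). Finally, decrease $r$ so that $r\le1/(4G)$. No step used the value of the minimum order. ∎

### C.2 Proof of Lemma 2

**A one-sided test.** Fix $v\in[0,1]$, $A\ge1$, and an integer $h\ge(4A)^4$. Let $F$ and $f$ be the distribution function and density of the Beta$(h+1,h+1)$ law. Then

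$$
F(y)=\mathbb P\{\mathrm{Bin}(2h+1,y)\ge h+1\},\qquad f(y)=f(\tfrac12)\{4y(1-y)\}^h .
$$

The bounds $1/(2\sqrt h)\le\binom{2h}{h}4^{-h}\le1/\sqrt{\pi h}$ give $\sqrt h\le f(1/2)\le2\sqrt h$.

Since $f$ is log-concave, the hazard rate $H=f/(1-F)$ is nondecreasing. It satisfies

$$
H(\tfrac14)\le4\sqrt h\,(3/4)^h<4A,\qquad H(\tfrac12)\ge2\sqrt h\ge32A^2 .
$$

We can therefore choose $w\in(1/4,1/2)$ with $H(w)=4A$.

Take $2h+1$ i.i.d. observations $Z_t\in[0,1]$ with mean $q$. For each one, toss a coin with heads probability $w+(Z_t-v)/4\in(0,3/4)$. The test passes if at most $h$ coins show heads. Unconditionally, the coins are i.i.d. with heads probability $y=w+(q-v)/4$. The pass probability is thus $\pi_A(q)=1-F(y)$, and

$$
-(\log\pi_A)'(q)=H(y)/4 .
$$

For $q\le v$, this quantity is at most $A$. For $q\ge v$, we claim that it is at least $A+A^2(q-v)$. On $[w,1/2]$ we have $f'\ge0$, so $H'\ge H^2\ge16A^2$. This proves the claim when $y\le1/2$. When $y>1/2$, it follows from $H(y)\ge32A^2$ and $q-v\le1$. Integrating from $v$ to $q$ gives

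$$
\log\frac{\pi_A(q)}{\pi_A(v)}\le-A(q-v)-\frac{A^2}{2}(q-v)_+^2. \tag{12}
$$

To bound the rejection probability at $v$, put $z=1-2w\in(0,1/2)$. Then

$$
\sqrt h\,e^{-2hz^2}\le f(\tfrac12)(1-z^2)^h=f(w)\le4A\le h^{1/4},
$$

so $z^2\ge(\log h)/(8h)$. Also $(\log f)'(w)\ge4hz$. Bounding $\log f$ by its tangent at $w$ and integrating gives

$$
1-\pi_A(v)=F(w)\le\frac{f(w)}{4hz}\le\frac{3A}{\sqrt{h\log h}}. \tag{13}
$$

**Combining the tests.** For each coordinate $j$, set

$$
A_j=\sqrt{2K}+(-g_j)_+,\qquad A_j'=\sqrt{2K}+(g_j)_+ ,
$$

so that $A_j'-A_j=g_j$. Form $2d$ disjoint groups of $2h+1$ observations, where $h=\lfloor m/(4d)-1/2\rfloor$. For $m_0$ large enough, $h\ge\{4(\sqrt{2K}+G)\}^4$ whenever $m\ge m_0$.

Assign two groups to each coordinate $j$. On the first, apply the one-sided test to the $j$th coordinate, with parameters $(v_j,A_j)$. On the second, apply it to one minus that coordinate, with parameters $(1-v_j,A_j')$. The combined test passes if all $2d$ tests pass.

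The tests are independent, so their log pass probabilities add. By (12), the two tests for coordinate $j$ contribute at most $g_j(q_j-v_j)-K(q_j-v_j)^2$. Summing over $j$ proves (3). A union bound with (13) proves (4), after increasing $m_0$ if necessary.

Finally, each observation affects at most one coin. Couple that coin with the coin obtained by replacing the observation by $v$. The two differ with probability at most $\|Z_t-v\|_\infty/4$, and replacing all observations by $v$ gives pass probability $\pi(v)$. The conditional pass probability $\Pi$ therefore satisfies $|\Pi-\pi(v)|\le\frac14\sum_t\|Z_t-v\|_\infty$, as used in Section B.2. ∎
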